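\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{LFIX: The Quadratic Penalty Method Attains the Optimal Linear Rate for Distributed Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic penalty approach to strongly convex consensus optimization over a fixed connected network. For quadratic costs we construct increasing sequences of positive penalty parameters and step sizes such that one gradient step on each penalty function gives accuracy $\epsilon$ after $O(\sqrt{\kappa\chi}\log(2\kappa\chi/\epsilon))$ steps. Here $\kappa$ and $\chi$ are the condition numbers of the costs and of the network, and the sequences depend only on spectral bounds and on the number of steps. For small $\epsilon$ this matches the known communication lower bound for black-box methods with unlimited memory. Yet each node keeps and transmits a single vector, with no multiplier, gradient tracking or momentum, and the penalty parameter is only logarithmic in $1/\epsilon$. With conventional step sizes and nondecreasing penalties, the same iteration needs $\Omega(1/\epsilon)$ steps. For smooth strongly convex costs with Lipschitz Hessians, applying the method to successive quadratic models gives the same bound up to an additive term independent of $\epsilon$. The results are stated in exact arithmetic. The long steps can amplify rounding errors, and $O(K)$ additional digits suffice for $K$ steps.
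\end{abstract}

\section{Introduction}

The problem under consideration is
\begin{equation}\label{prob}
\min_{y\in\RR^n} f(y)=\sum_{i=1}^N f_i(y),
\end{equation}
where the smooth and strongly convex cost $f_i$ is known only to node $i$ of a connected network. We write $\kappa$ for the condition number of the local costs and $\chi$ for that of the network Laplacian.

The distributed gradient method \cite{NO} is gradient descent on a quadratic penalty function, and with a constant step it converges only to a neighbourhood of the solution \cite{YLY}. Exact linear convergence is usually obtained by adding a variable, as in EXTRA \cite{extra} and gradient tracking \cite{QL,NOS}. With momentum as well, accuracy $\epsilon$ is reached in $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ communication rounds \cite{scaman,KSR,OGT}. This order cannot be improved, even for quadratic costs \cite{scaman}.

Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{efix} proposed to obtain exactness from the penalty alone. Their method, EFIX, increases the penalty parameter and applies a fixed point solver to each quadratic subproblem. In their experiments it competes with gradient tracking while sending half as many vectors per iteration. However, their guarantee for quadratic costs is $O(1/\epsilon)$ outer iterations. For general costs they show that the limit is optimal if it exists. This leaves the question of whether such a method can match the rate of methods that carry a multiplier.

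We show that it can, and that it even attains the accelerated rate. Our method, LFIX (Long-step Fixed Point), takes one gradient step for each value of the penalty parameter. The step sizes increase together with the penalty, and the last ones lie far outside the stability interval of the subproblems. We prove the following.
\begin{itemize}
\item For quadratic costs, the relative error after a cycle of $K$ steps is at most $C(\kappa\chi)^{3/2}\exp(-cK/\sqrt{\kappa\chi})$ (Theorem \ref{main}). The local Hessians need not commute, and each node stores only its current estimate. The bound holds for every feasible strongly convex quadratic program with linear equality constraints (Corollary \ref{general}).
\item For costs with Lipschitz Hessians, a version based on quadratic models converges globally. It needs $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds plus a term independent of $\epsilon$ (Theorem \ref{mainG}). Here the nodes also store their local models, and a bound on the initial error is required.
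\item With conventional step sizes and nondecreasing penalty parameters, $\Omega(1/\epsilon)$ steps are needed on a fixed quadratic problem with two nodes (Proposition \ref{short}). This covers the quadratic version of EFIX.
\end{itemize}
The upper bounds concern the last iterate of a cycle, a fixed network with known spectral bounds, and exact arithmetic. Rounding errors are discussed in Section 5.

The closest earlier result is the accelerated penalty method of Li, Fang, Yin and Lin \cite{LFYL}. It applies to all smooth strongly convex costs, uses momentum and an inner consensus loop, and needs $O(\sqrt{\kappa\chi}\log^2(1/\epsilon))$ rounds. The nested consensus method of \cite{BBKW} also has a squared logarithm. Neither bound is a linear rate in terms of communication. On the negative side, no time-invariant linear first order method with one state vector per node is exact \cite{SVL}, and a related obstruction for a fixed consensus rule with varying steps is given in \cite{QL}. LFIX escapes both because the consensus weight varies with the step size. Linear rates with one vector per node are known when the nodes solve local problems or invert local Hessians, as in dual ascent and in \cite{LT}. We use neither operation.

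Several ingredients have classical sources. Young \cite{young} showed that step sizes alone accelerate gradient descent on unconstrained quadratics, and Theorem \ref{main} is a constrained counterpart of his result. See \cite{AP,SA} for recent work on step size schedules. Cancelling the penalty bias by extrapolating several stored solutions goes back at least to \cite{FM}. The difficulty here is that nothing is stored and the iteration matrices do not commute, so scalar polynomial arguments do not apply. We choose the parameters so that a generating function of the matrix products satisfies an implicit primal-dual scheme with momentum. The multiplier thus appears in the analysis but is never computed. We then use an energy with a small cross term, a standard device for primal-dual dynamics, see e.g. \cite{QL2}.

Section 2 fixes the notation. Quadratic problems are treated in Section 3 and general strongly convex problems in Section 4. Section 5 discusses the role of the long steps, and Section 6 concludes.

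\section{Preliminaries}

We use the Euclidean norm and the standard inner product, also for complex vectors. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. The constants hidden in $O(\cdot)$ below are absolute as well.

\begin{ass}\label{A1}
The network has $N\ge2$ nodes and is undirected and connected. The matrix $W=[w_{il}]$ is symmetric and doubly stochastic, and for $i\ne l$ we have $w_{il}>0$ exactly when $i$ and $l$ are neighbours.
\end{ass}

\begin{ass}\label{A2}
Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $y$, where $\mu>0$.
\end{ass}

Let $\LL=(I-W)\otimes I$, and let $0<\lambda_-\le\lambda_+$ be known bounds for its nonzero eigenvalues. We put $\kappa=L/\mu$ and $\chi=\lambda_+/\lambda_-$. For $\mx=(x_1;\dots;x_N)$ define
$$F(\mx)=\sum_{i=1}^Nf_i(x_i),\qquad \Phi_\theta(\mx)=F(\mx)+\frac\theta2\,\mx^T\LL\mx .$$
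One evaluation of $\nabla\Phi_\theta$ takes one communication round.

Problem \eqref{prob} is equivalent to minimizing $F$ over $\ker\LL$. The solution is $\mx^*=(y^*;\dots;y^*)$, and $\mg=\nabla F(\mx^*)$ is orthogonal to $\ker\LL$. Given a starting point $\mx^0$, we set
$$\Delta_0=\|\mx^0-\mx^*\|+\|\mg\|/\mu$$
and say that $\mx$ has accuracy $\epsilon$ if $\|\mx-\mx^*\|\le\epsilon\Delta_0$.

\section{LFIX-Q: Quadratic problems}

In this section the costs are quadratic and $\BB$ is the Hessian of $F$. Then
\begin{equation}\label{grad}
\nabla\Phi_\theta(\mx)=(\BB+\theta\LL)(\mx-\mx^*)+\mg .
\end{equation}
Set
$$d=\frac1{2\sqrt{\kappa\chi}},\qquad a=\frac{d^2}{\mu}=\frac1{4L\chi},\qquad \bar\theta=\frac L{\lambda_-}.$$
For $0<\eta\le1/20$ and $j\ge1$ define
\begin{equation}\label{sched}
\omega_j=1-e^{-\eta j},\qquad
\alpha_j=\frac{a}{\omega_j(\omega_j+2d)},\qquad
\theta_j=\bar\theta\Big(1+\frac d{\omega_j}\Big).
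\end{equation}
The algorithm uses these values in the order $j=K,\dots,1$, so both the step size and the penalty increase. The absolute constant $C_0$ is fixed in the proof of Theorem \ref{main}.

\medskip
\noindent{\bf Algorithm LFIX-Q.}

Given: $x_i^0\in\RR^n$, $i=1,\dots,N$, and an integer $K\ge20C_0$. Set $\eta=C_0/K$ and $k=0$.
\begin{itemize}
\item[S1] Set $j=K-k$ and compute $\alpha_j$ and $\theta_j$ from \eqref{sched}.
\item[S2] Set $\mx^{k+1}=\mx^k-\alpha_j\nabla\Phi_{\theta_j}(\mx^k)$, that is,
$$x_i^{k+1}=x_i^k-\alpha_j\Big(\nabla f_i(x_i^k)+\theta_j\sum_{l}w_{il}(x_i^k-x_l^k)\Big).$$
\item[S3] Set $k=k+1$. If $k<K$ go to S1. Otherwise return $\mx^K$.
\end{itemize}

For the analysis we introduce $M=a\BB$, $\Lambda=(a\bar\theta\LL)^{1/2}$ and the pseudoinverse $G$ of $\Lambda$. The nonzero eigenvalues of $\Lambda^2$ lie in $[aL,1/4]$, and those of $M$ lie in $[d^2,aL]$. Therefore $d\le 1/2$ and
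\begin{equation}\label{scaled}
M\succeq d^2I,\quad \|M\|+\|\Lambda\|^2\le\tfrac12,\quad \|M^{1/2}G\|\le1,\quad \|G\|\le1/d .
\end{equation}
The iteration matrices are
$$A_j=I-\alpha_j(\BB+\theta_j\LL)=I-\frac{M+(1+d/\omega_j)\Lambda^2}{\omega_j(\omega_j+2d)}.$$
By \eqref{scaled}, the spectrum of $I-A_j$ lies in $[d^2/2,\,1/(2\omega_j^2)]$. Hence
\begin{equation}\label{Aj}
\|A_j\|\le\omega_j^{-2}\ \text{ for all } j,\qquad \|A_j\|\le1-d^2/2\ \text{ if }\eta j\ge2 .
\end{equation}

Fix a real unit vector $u$. For all $j\ge1$, including $j>K$, let
$$v_0=u,\qquad v_j=A_jv_{j-1},\qquad s_j=\frac{v_{j-1}}{\omega_j(\omega_j+2d)} .$$
By \eqref{grad},
$$\mx^K-\mx^*=A_1\cdots A_K(\mx^0-\mx^*)-\sum_{j=1}^K\alpha_jA_1\cdots A_{j-1}\mg .$$
Each $A_j$ is symmetric, so
\begin{equation}\label{error}
\ip{u}{\mx^K-\mx^*}=\ip{v_K}{\mx^0-\mx^*}-a\Big\langle\sum_{j=1}^Ks_j,\mg\Big\rangle .
\end{equation}
We will show that $v_K$ is small and that $\sum_js_j$ is close to a vector in $\ker\LL$.

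That vector is the minimizer $y$ of $\frac12y^TMy-u^Ty$ over $\ker\LL$. With $z=G(u-My)$ we have
\begin{equation}\label{kkt}
My+\Lambda z=u,\qquad \Lambda y=0 .
\end{equation}
From $y^TMy=u^Ty$ and \eqref{scaled} we get
\begin{equation}\label{yz}
\|y\|\le d^{-2},\qquad y^TMy\le d^{-2},\qquad \|z\|\le2/d .
\end{equation}

Consider the generating functions
$$V(t)=\sum_{j\ge0}v_jt^j,\qquad S(t)=\sum_{j\ge1}s_jt^j,\qquad T(t)=\sum_{j\ge1}\Big(1+\frac d{\omega_j}\Big)s_jt^j .$$
By \eqref{Aj}, they converge for $|t|<t_*:=(1-d^2/2)^{-1}$. Define the difference operator
$$(\Omega h)(t)=h(t)-h(e^{-\eta}t).$$
It annihilates constants and multiplies the coefficient of $t^j$ by $\omega_j$. Finally, put
$$Y=S-y,\qquad P=\Omega Y,\qquad R=P+dY,\qquad U=\Lambda T-z,\qquad X=(Y,R,U).$$

\begin{lemma}\label{system}
The functions $X$ and $V$ extend analytically to $\mathbb C\setminus[t_*,\infty)$, and $U(t)$ lies in the range of $\Lambda$. On this domain $tV=\Omega(\Omega+2d)Y$. For $t\neq0$ and $m=1/t-1$,
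\begin{equation}\label{sys}
\Omega Y=R-dY,\qquad \Omega U=\Lambda R,\qquad m(\Omega R+dP)+MY+\Lambda U=0 .
\end{equation}
\end{lemma}

\begin{proof}
First let $|t|<t_*$. Comparing coefficients gives
$$tV=\Omega(\Omega+2d)S=\Omega(\Omega+2d)Y=\Omega R+dP,\qquad \Omega T=(\Omega+d)S .$$
Since $\Lambda y=0$, the last identity yields $\Omega U=\Lambda R$. The recursion for $v_j$ reads
$$v_j-v_{j-1}=-Ms_j-(1+d/\omega_j)\Lambda^2s_j .$$
Multiplying by $t^j$ and summing gives $(1-t)V+MS+\Lambda^2T=u$. Subtracting \eqref{kkt} gives the third equation in \eqref{sys}.

Write $X^-=(Y^-,R^-,U^-)$ for $X(e^{-\eta}t)$, and let $H=(M+(1+d)\Lambda^2)/(1+2d)$. Then \eqref{sys} is equivalent to
\begin{equation}\label{solve}
\begin{gathered}
Y=\frac{Y^-+R}{1+d},\qquad U=U^-+\Lambda R,\\
(1+2d)(mI+H)R=m\big((1+d)R^-+d^2Y^-\big)-MY^--(1+d)\Lambda U^- .
\end{gathered}
\end{equation}
The spectrum of $H$ lies in $[d^2/2,1/2]$, so $mI+H$ is invertible unless $t\in[t_*,2]$. Hence \eqref{solve} continues $X$ from a disc slit along $[t_*,\infty)$ to the slit disc whose radius is larger by the factor $e^\eta$. Repeating this covers the slit plane. We extend $V$ by $tV=\Omega(\Omega+2d)Y$. The identities and the range condition persist by analyticity.
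\end{proof}

As $t$ moves outward along a ray, \eqref{sys} is an implicit Euler scheme for a damped primal-dual system with mass $m$ and dual error $U$. We study it in the region
$$\mathcal T=\{\rho e^{i\varphi}:\ |\varphi|\le\pi,\ 0<\rho\le e^{|\varphi|}\},$$
which meets the positive axis only in $(0,1]$. For $\nu>0$ define the energies
\begin{align*}
E_\nu(X)&=\nu\big(\|R\|^2+d^2\|Y\|^2\big)+\ip{MY}{Y}+\|U\|^2,\\
\tilde E_\nu(X)&=E_\nu(X)+\frac{d\nu}8\re\ip{R}{GU}.
\end{align*}
For $\nu\le\nu'\le1$ we have
\begin{equation}\label{equiv}
|\tilde E_\nu-E_\nu|\le\tfrac1{16}E_\nu,\qquad \tilde E_\nu\le(1+\nu'-\nu)\tilde E_{\nu'} .
\end{equation}
The first inequality follows from $d\|G\|\le1$. For the second, note that
$$\tilde E_\nu-\tilde E_{\nu'}\le(\nu'-\nu)\big(\|R\|\|U\|/8-\|R\|^2\big)\le(\nu'-\nu)\|U\|^2/256 .$$

\begin{lemma}\label{step}
Let $t\in\mathcal T\setminus\{1\}$, $X=X(t)$ and $X^-=X(e^{-\eta}t)$. Write $m=1/t-1=\nu e^{i\psi}$ with $\nu>0$ and $|\psi|\le\pi$, and set $\vartheta=\min\{\psi^2,|\psi|/\sqrt\nu\}$. Then
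\begin{equation}\label{weak}
E_\nu(X)\le(1+C\vartheta)E_\nu(X^-).
\end{equation}
If $\nu\le1$, then also
\begin{equation}\label{strict}
(1+d/17)\,\tilde E_\nu(X)\le(1+C\vartheta)\tilde E_\nu(X^-).
\end{equation}
\end{lemma}

\begin{proof}
We abbreviate $E=E_\nu(X)$ and $E^-=E_\nu(X^-)$, and similarly for $\tilde E$.

\emph{A rough bound.} We claim that
\begin{equation}\label{sector}
|m+h|\ge c(\nu+h)\qquad\text{for all } t\in\mathcal T\setminus\{1\},\ h\in[0,1/2].
\end{equation}
As $t\to1$ in $\mathcal T$, we have $m=-(1+o(1))\log t$, and so $\limsup|\psi|\le3\pi/4$. Near $t=1$ the claim therefore follows from $|m+h|\ge\cos(\psi/2)(\nu+h)$. As $t\to0$, the ratio $|m+h|/(\nu+h)$ tends to $1$ uniformly in $h$. On the remaining compact set the ratio is continuous and positive, because $\mathcal T$ does not meet $(1,2]$. This proves \eqref{sector}.

Let $J=\nu\|R\|^2+\ip{(M+\Lambda^2)R}{R}$, and take the inner product of the last equation in \eqref{solve} with $R$. Since $\frac12(M+\Lambda^2)\preceq H\preceq\frac12I$, the left side has modulus at least $cJ$ by \eqref{sector}. By the Cauchy--Schwarz inequality, the right side has modulus at most $C\sqrt{E^-J}$. Thus $J\le CE^-$, and the first two equations in \eqref{solve} give
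\begin{equation}\label{rough}
E\le CE^- .
\end{equation}

\emph{Proof of \eqref{weak}.} Write the third equation in \eqref{sys} as
\begin{equation}\label{pert}
\nu\,\Omega R=-\nu dP-MY-\Lambda U+\xi,\qquad \xi=(\nu-m)(\Omega R+dP).
\end{equation}
Put $D=\nu\|P\|^2+\ip{MY}{Y}$ and $Z=\nu\|\Omega R\|^2+dD$. From $|\nu-m|\le\nu|\psi|$ we obtain
\begin{equation}\label{xi}
\|\xi\|\le|\psi|\sqrt{2\nu Z},\qquad \|\xi\|\le|\psi|\,\|MY+\Lambda U\|\le|\psi|\sqrt E ,
\end{equation}
where the second bound uses \eqref{sys} and \eqref{scaled}. Since $E_\nu$ is a Hermitian form and $X^-=X-\Omega X$,
\begin{align*}
E-E^-+E_\nu(\Omega X)
&=2\re\big[\nu\ip{\Omega R}{R}+\nu d^2\ip PY+\ip{MY}{P}+\ip{U}{\Lambda R}\big]\\
&=-2dD+2\re\ip\xi R .
\end{align*}
The second line follows from \eqref{pert} and $R=P+dY$. As $E_\nu(\Omega X)\ge\nu\|\Omega R\|^2$,
\begin{equation}\label{energy}
E-E^-\le-Z-dD+2\|\xi\|\|R\| .
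\end{equation}
By \eqref{xi} and $\nu\|R\|^2\le E$, the last term is at most $Z+2\psi^2E$. It is also at most $2|\psi|E/\sqrt\nu$. Hence $E\le E^-+2\vartheta E$, and \eqref{rough} gives \eqref{weak}.

\emph{Proof of \eqref{strict}.} Let $\nu\le1$. Since $M\succeq d^2I$,
\begin{equation}\label{ED}
\nu\|R\|^2\le2D,\qquad E\le4D+\|U\|^2 .
\end{equation}
The cross term satisfies
$$\ip R{GU}-\ip{R^-}{GU^-}=\ip{\Omega R}{GU}+\ip{R-\Omega R}{G\Lambda R}.$$
Here $G\Lambda$ is an orthogonal projector and $\ip{\Lambda U}{GU}=\|U\|^2$. By \eqref{pert}, \eqref{scaled} and \eqref{ED},
\begin{align*}
\nu\re\ip{\Omega R}{GU}&\le-\|U\|^2+\sqrt{2D}\,\|U\|+\|\xi\|\|U\|/d\\
&\le-\tfrac12\|U\|^2+D+\|\xi\|\|U\|/d,\\
\nu\re\ip{R-\Omega R}{G\Lambda R}&\le\tfrac32\nu\|R\|^2+\tfrac12\nu\|\Omega R\|^2\le3D+\tfrac12Z .
\end{align*}
Multiply these two estimates by $d/8$ and add them to \eqref{energy}. This gives
$$\tilde E-\tilde E^-\le-\frac Z2-\frac d2D-\frac d{16}\|U\|^2+\|\xi\|\Big(2\|R\|+\frac{\|U\|}8\Big).$$
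By \eqref{xi}, the last term is at most $3|\psi|\sqrt{2ZE}\le Z/2+9\psi^2E$. Together with \eqref{ED} this yields
$$\tilde E+\frac d{16}E\le\tilde E^-+9\psi^2E .$$
Since $\nu\le1$, we have $\psi^2\le\pi\vartheta$. Now \eqref{strict} follows from \eqref{rough} and \eqref{equiv}.
\end{proof}

Multiplying these estimates along a ray gives decay near the positive axis and controlled growth elsewhere.

\begin{lemma}\label{ray}
There are absolute constants $c_1,C_1>0$ such that, for every $t\in\mathcal T$ with $|t|\ge5/6$ and argument $\varphi\in[-\pi,\pi]$,
$$\|Y(t)\|\le\frac C{\eta d^2}\exp\Big(\frac{C_1|\varphi|-c_1d}{\eta}\Big).$$
\end{lemma}

\begin{proof}
By continuity we may assume $t\ne1$. Consider the points $e^{-\eta r}t$, $r=r_0,\dots,1,0$, where $r_0$ is the smallest integer with $e^{-\eta r_0}|t|\le\eta^2/8$. For each such point, $\rho$ denotes its modulus, and $\nu,\psi,\vartheta$ are as in Lemma \ref{step}.

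\emph{The first point.} Since $\omega_j\ge\eta/2$, the bound \eqref{Aj} shows that the $j$-th coefficients of $S$, $\Omega S$ and $T$ have norm at most $(4/\eta^2)^j$. So these three functions have norm at most $1$ at the first point. There $\nu\le C/\eta^2$, and \eqref{yz} gives $E_\nu(X)\le C/(\eta d)^2$.

\emph{The sum of the numbers $\vartheta$.} If $\rho<1$, then $m$ lies within distance $|\varphi|/\rho$ of the positive number $(1-\rho)/\rho$. Hence
$$|\psi|\le\pi\min\{1,|\varphi|/(1-\rho)\}.$$
We distinguish three ranges.
\begin{itemize}
\item For $\rho\le1/2$ we have $\nu\ge1/(2\rho)$, so $\vartheta\le C|\varphi|\sqrt\rho$.
\item For $1/2<\rho<1$ we have $\vartheta\le C\min\{1,\varphi^2/\log^2\rho\}$.
\item At most $1+|\varphi|/\eta$ points have $\rho\ge1$, and at these $\vartheta\le\pi^2$.
\end{itemize}
The values of $\log\rho$ are spaced by $\eta$. Summing over the three ranges gives
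\begin{equation}\label{sum}
\sum\vartheta\le C(1+|\varphi|/\eta).
\end{equation}

\emph{Change of weight.} Consider a step from a point with weight $\nu'$ to the next point, with weight $\nu$ and modulus $\rho$. If $\rho\le1$, then $\nu\le\nu'$, because $|\zeta e^{-i\varphi}-1|$ increases for $\zeta\ge1$. In this case $E_\nu\le E_{\nu'}$. If $\rho>1$, then $\nu\le|\log\rho+i\varphi|\le\sqrt2|\varphi|$. Also $\nu'\ge|\varphi|/\pi$, since this is a lower bound for the distance from $1$ to the ray. In this case $E_\nu\le5E_{\nu'}$, and there are at most $1+|\varphi|/\eta$ such steps.

Chaining \eqref{weak} and using \eqref{sum}, we find that the energy grows from the first point to $t$ by a factor of at most $Ce^{C|\varphi|/\eta}$.

\emph{Decay.} Suppose $|\varphi|\le1/3$. At the points with $2/3\le\rho\le5/6$ we have $\nu\le(1-\rho+|\varphi|)/\rho\le1$. There are at least $\eta^{-1}\log(5/4)-2$ steps between such points, and on these steps we use \eqref{strict} in place of \eqref{weak}. By \eqref{equiv}, passing to $\tilde E$ and back costs a constant factor, and all changes of weight in between cost at most the factor $e$. Each of these steps gains the factor $1+d/17$. Therefore, at $t$,
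$$E_\nu(X)\le\frac C{(\eta d)^2}\exp\Big(\frac{C|\varphi|-cd}\eta\Big).$$
For $|\varphi|>1/3$ the same bound follows from the growth estimate by enlarging $C$. It remains to use $d^2\|Y\|^2\le E_\nu(X)$.
\end{proof}

\begin{te}\label{main}
There are absolute constants $C_0,C,c>0$ with the following property. Suppose that A\ref{A1}--A\ref{A2} hold and the costs are quadratic. Then, for every $\mx^0$ and every $K\ge20C_0$, the output of LFIX-Q satisfies
\begin{equation}\label{rate}
\|\mx^K-\mx^*\|\le C(\kappa\chi)^{3/2}\exp\Big(-\frac{cK}{\sqrt{\kappa\chi}}\Big)\Delta_0 .
\end{equation}
\end{te}

\begin{proof}
Take $C_0=\max\{2,C_1\}$ and put $\delta=(\eta d^2)^{-1}e^{-c_1d/\eta}$. The closed curve $t=e^{|\varphi|+i\varphi}$, $|\varphi|\le\pi$, lies in the slit plane of Lemma \ref{system} and winds once around the origin.

On this curve, $tV(t)=\Omega(\Omega+2d)Y(t)$ is a combination, with bounded coefficients, of the values of $Y$ at $t$, $e^{-\eta}t$ and $e^{-2\eta}t$. Since $e^{-2\eta}\ge5/6$, Lemma \ref{ray} gives $\|V(t)\|\le C\delta e^{C_1|\varphi|/\eta}$. By Cauchy's formula and $K\ge C_1/\eta$,
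$$\|v_K\|=\Big\|\frac1{2\pi i}\oint\frac{V(t)}{t^{K+1}}\,dt\Big\|\le C\delta\int_{-\pi}^{\pi}e^{(C_1/\eta-K)|\varphi|}\,d\varphi\le C\delta .$$
Since $\eta K\ge2$, the bound \eqref{Aj} gives
$$\sum_{j>K}\|s_j\|\le2\sum_{j\ge K}\|v_j\|\le4\|v_K\|/d^2 .$$
Lemma \ref{ray} at $t=1$ gives $\|\sum_{j\ge1}s_j-y\|\le C\delta$. Hence $\|\sum_{j=1}^Ks_j-y\|\le C\delta/d^2$.

Insert these estimates in \eqref{error}, and use $\ip y\mg=0$ and $a=d^2/\mu$. We get $|\ip u{\mx^K-\mx^*}|\le C\delta\Delta_0$ for every unit vector $u$. Finally,
$$\delta=d^{-3}\,\frac d\eta\,e^{-c_1d/\eta}\le Cd^{-3}e^{-c_1d/(2\eta)},\qquad \frac d\eta=\frac K{2C_0\sqrt{\kappa\chi}},$$
which proves \eqref{rate}.
\end{proof}

\begin{cor}\label{complexity}
Under the assumptions of Theorem \ref{main}, LFIX-Q reaches any accuracy $\epsilon\in(0,1)$ with
$$K=O\Big(\sqrt{\kappa\chi}\,\log\frac{2\kappa\chi}\epsilon\Big),\qquad \max_j\theta_j=O\Big(\frac L{\lambda_-}\log\frac{2\kappa\chi}\epsilon\Big).$$
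\end{cor}

\begin{proof}
The first bound follows from \eqref{rate}. The second follows from $\theta_j\le\theta_1\le\bar\theta(1+2dK/C_0)$.
\end{proof}

For every $\chi$ and every sufficiently large $\kappa$, Scaman et al. \cite{scaman} construct a network and quadratic costs on $\ell_2$ for which every black-box (linear span) method needs $\Omega(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds as $\epsilon\to0$, whatever its memory. In this sense the communication complexity of LFIX-Q is optimal.

The size of the penalty also deserves attention. The minimizer of $\Phi_\theta$ is in general at distance of order $1/\theta$ from $\mx^*$. So the output of LFIX-Q is exponentially more accurate than the minimizer of any penalty function that it uses.

The accuracy need not be chosen in advance. Take $K$ so that the factor multiplying $\Delta_0$ in \eqref{rate} is at most $1/2$, and run consecutive cycles of lengths $K,2K,4K,\dots$. By induction, the error at the start of each cycle is at most $\Delta_0$. The last cycle contains more than half of all steps. Hence, at the end of each cycle, \eqref{rate} holds with $K$ replaced by the total number of steps and $(C,c)$ replaced by $(2C,c/2)$.

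\begin{cor}\label{general}
Let $F$ be any quadratic function with $\mu I\preceq\nabla^2F\preceq LI$, and let $\mx^*$ minimize $F$ subject to a consistent system $A\mx=b$, where $A\ne0$ has any rank. Let $\lambda_\pm$ bound the nonzero eigenvalues of $A^TA$. Then the steps of LFIX-Q, applied to $\Phi_\theta(\mx)=F(\mx)+\frac\theta2\|A\mx-b\|^2$, satisfy \eqref{rate}.
\end{cor}

\begin{proof}
With $\LL=A^TA$, the identity \eqref{grad} holds and $\mg\perp\ker\LL$. The proof of Theorem \ref{main} uses only these facts and the spectral bounds.
\end{proof}

By a change of variables, the corollary also covers any fixed positive definite scaling of the steps, such as a Jacobi scaling that is not updated with $\theta$. The norms and condition numbers are then those of the scaled problem.

\section{LFIX-G: Strongly convex problems}

For general costs we follow \cite{efix} and work with a sequence of quadratic models. The length of a cycle is proportional to the number of digits required from it. With Newton models this number grows geometrically, so the last cycle dominates the total cost. An initial phase with Hessian $LI$ ensures global convergence.

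\begin{ass}\label{A3}
Each Hessian $\nabla^2f_i$ is Lipschitz continuous with constant $L_2>0$.
\end{ass}

Let $\Delta>0$ be a known upper bound for $\Delta_0$. Define
$$\sigma=\min\Big\{\frac1{2\kappa\chi},\Big(\frac\mu{L_2\Delta}\Big)^2\Big\},\qquad s_0=\Big\lceil\kappa\log\frac2\sigma\Big\rceil,$$
and set $\sigma_{s_0}=\sigma$ and $\sigma_{s+1}=\sigma_s^{3/2}$ for $s\ge s_0$. In this section $s$ counts outer iterations.

\medskip
\noindent{\bf Algorithm LFIX-G.}

Given: $x_i^0\in\RR^n$, $i=1,\dots,N$. Set $s=0$.
\begin{itemize}
\item[S1] If $s<s_0$, set $\BB_s=LI$, $\mu_s=L$ and $\tau_s=\sigma/(12\kappa^2)$. Otherwise set $\BB_s=\nabla^2F(\mx^s)$, $\mu_s=\mu$ and $\tau_s=\sigma_{s+1}/(12\kappa)$.
\item[S2] Each node forms its block of the model
$$Q_s(\mx)=\nabla F(\mx^s)^T(\mx-\mx^s)+\tfrac12(\mx-\mx^s)^T\BB_s(\mx-\mx^s).$$
\item[S3] Apply LFIX-Q to $Q_s$, starting at $\mx^s$, with the bounds $\mu_s,L$ and the number of steps that Corollary \ref{complexity} gives for accuracy $\tau_s$. Call the output $\mx^{s+1}$.
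\item[S4] Set $s=s+1$ and go to S1.
\end{itemize}

\begin{te}\label{mainG}
Suppose that A\ref{A1}--A\ref{A3} hold. Then the outer iterates of LFIX-G converge to $\mx^*$. For every $\epsilon\in(0,1)$, an outer iterate with $\|\mx^s-\mx^*\|\le\epsilon\Delta$ is reached after
$$O\Big(\sqrt{\kappa\chi}\,\log\frac1\epsilon+\kappa\sqrt\chi\,\log^2\frac1\sigma\Big)$$
communication rounds, each with one vector sent per node.
\end{te}

\begin{proof}
Let $e_s=\|\mx^s-\mx^*\|$, and let $\hat\mx$ minimize $Q_s$ over $\ker\LL$. Put
$$r=\nabla Q_s(\mx^*)-\mg=(\bar\BB-\BB_s)(\mx^s-\mx^*),$$
where $\bar\BB$ is the mean of $\nabla^2F$ on the segment from $\mx^*$ to $\mx^s$. Both $\nabla Q_s(\hat\mx)$ and $\mg$ are orthogonal to $\hat\mx-\mx^*$, so
$$\ip{\BB_s(\hat\mx-\mx^*)+r}{\hat\mx-\mx^*}=0 .$$
Thus $\|\hat\mx-\mx^*\|\le\|r\|/\mu_s$, which gives
\begin{equation}\label{model}
\|\hat\mx-\mx^*\|\le
\begin{cases}(1-1/\kappa)e_s,& s<s_0,\\ L_2e_s^2/(2\mu),& s\ge s_0 .\end{cases}
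\end{equation}
Suppose that $\|\hat\mx-\mx^*\|\le e_s\le\Delta$. Then $\|\mx^s-\hat\mx\|\le2\Delta$ and $\|\nabla Q_s(\hat\mx)\|\le\|\mg\|+3L\Delta$. By the choice made in S3,
\begin{equation}\label{inner}
\|\mx^{s+1}-\hat\mx\|\le6\kappa\Delta\tau_s .
\end{equation}

For $s<s_0$, \eqref{model} and \eqref{inner} give by induction
$$e_{s+1}\le(1-1/\kappa)e_s+\frac{\sigma\Delta}{2\kappa}\le\Delta .$$
Hence $e_{s_0}\le e^{-s_0/\kappa}\Delta+\sigma\Delta/2\le\sigma\Delta$.

Now let $s\ge s_0$ and $e_s\le\sigma_s\Delta$. Since $L_2\Delta/\mu\le\sigma_s^{-1/2}$, the bound \eqref{model} gives
$$\|\hat\mx-\mx^*\|\le\tfrac12\sigma_s^{1/2}e_s\le\tfrac12\sigma_{s+1}\Delta .$$
Then \eqref{inner} applies and gives $e_{s+1}\le\sigma_{s+1}\Delta$. This proves convergence.

It remains to count the rounds. Recall that $\sigma\le1/(2\kappa\chi)$. The first $s_0$ models have condition number $1$, so each takes $O(\sqrt\chi\log(1/\sigma))$ rounds. For $s\ge s_0$, cycle $s$ takes $O(\sqrt{\kappa\chi}\log(1/\sigma_s))$ rounds, and it is needed only if $\sigma_s>\epsilon$. The numbers $\log(1/\sigma_s)$ grow geometrically with ratio $3/2$, so their sum over these cycles is at most $3\log(1/\epsilon)$.
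\end{proof}

\section{Step sizes and rounding errors}

\subsection{Conventional steps}

We show that, for nondecreasing penalties, the linear rate is lost if the steps are bounded by $1/(L+\theta\lambda_+)$. Let $N=n=2$, let all entries of $W$ equal $1/2$, and put $b=(1,1)^T/\sqrt2$. Take
$$f_1(y)=\frac12y^T\begin{pmatrix}2&-1\\-1&2\end{pmatrix}y-b^Ty,\qquad
f_2(y)=\frac12y^T\begin{pmatrix}2&1\\1&2\end{pmatrix}y+b^Ty,$$
and $x_1^0=x_2^0=b$. Here $\mx^*=0$, $\mu=1$, $L=3$ and $\lambda_\pm=1$. In this subsection the parameters are indexed in the order of use.

\begin{prop}\label{short}
For this problem, let $\mx^{k+1}=\mx^k-\alpha_k\nabla\Phi_{\theta_k}(\mx^k)$, where $0\le\theta_0\le\theta_1\le\cdots$ and $0\le\alpha_k\le1/(3+\theta_k)$. Then $\|\mx^K-\mx^*\|\ge1/(32K)$ for every $K\ge1$.
\end{prop}

\begin{proof}
The iterates have the form $x_1^k=(\zeta_k+\delta_k)b$ and $x_2^k=(\zeta_k-\delta_k)b$, with $\zeta_0=1$ and $\delta_0=0$. With $h_k=2+\theta_k$,
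$$\zeta_{k+1}=(1-2\alpha_k)\zeta_k+\alpha_k\delta_k,\qquad \delta_{k+1}=(1-h_k\alpha_k)\delta_k+\alpha_k\zeta_k+\alpha_k .$$
All coefficients are nonnegative, and hence so are $\zeta_k$ and $\delta_k$.

Let $p_k=\prod_{i<k}(1-2\alpha_i)$. We have $\delta_k\ge(1-p_k)/h_k$ by induction, because this bound implies
$$\delta_{k+1}\ge\frac{1-(1-h_k\alpha_k)p_k}{h_k}\ge\frac{1-p_{k+1}}{h_{k+1}} .$$
Put $\gamma_k=\alpha_k\prod_{k<i<K}(1-2\alpha_i)$. Since $1/h_k\ge\alpha_k\ge\gamma_k$,
$$\zeta_K=p_K+\sum_{k<K}\gamma_k\delta_k\ge p_K+\sum_{k<K}(1-p_k)\gamma_k^2 .$$
If $p_K\ge1/12$, then $\zeta_K\ge 1/12$. Otherwise let $k_0$ be the first index with $p_{k_0}\le1/2$. Then $p_{k_0}\ge1/6$, and
$$\sum_{k_0\le k<K}\gamma_k=\tfrac12(1-p_K/p_{k_0})\ge\tfrac14 .$$
The Cauchy--Schwarz inequality gives $\zeta_K\ge1/(32K)$. In both cases the claim follows from $\|\mx^K-\mx^*\|\ge\zeta_K$.
\end{proof}

In this example every diagonal entry of $\BB+\theta\LL$ equals $2+\theta/2$. A Jacobi over-relaxation step with parameter $q$ is therefore a gradient step of size $q/(2+\theta/2)$. Algorithm EFIX-Q of \cite{efix} prescribes $q<\theta/(3+2\theta)$ here, so Proposition \ref{short} applies to it. It needs $\Omega(1/\epsilon)$ inner iterations in total, for any nondecreasing penalty sequence and any numbers of inner iterations.

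\subsection{Rounding errors}

In LFIX-Q, an error made in the step with index $j$ is multiplied by $A_1\cdots A_{j-1}$. By \eqref{Aj}, the norm of this product is at most
$$\prod_{i\ge1}\omega_i^{-2}\le\exp\Big(-\frac2\eta\int_0^\infty\log(1-e^{-x})\,dx\Big)=e^{\pi^2/(3\eta)}\le e^{2K}.$$
So errors of norm at most $\delta$ in each step change the output by at most $Ke^{2K}\delta$, and $O(K)$ additional digits suffice. For fixed $\kappa$ and $\chi$ this is $O(\log(1/\epsilon))$ digits. For ill-conditioned problems it is far beyond standard precision. In Young's method the amplification is controlled by reordering the steps \cite{LF}. Our proof does not allow this, because the matrices $A_j$ do not commute. The results above are therefore statements about iteration and communication complexity, and we make no claim of practical efficiency.

\section{Conclusions}

For strongly convex quadratic costs on a fixed network, gradient steps on quadratic penalty functions attain the optimal linear rate of communication. The choice of step sizes and penalty parameters replaces both the multiplier and the momentum term, and the penalty stays logarithmic in $1/\epsilon$. The same rate holds for quadratic programs with linear equality constraints, without any rank condition. Through quadratic models it carries over to costs with Lipschitz Hessians, up to an additive term independent of the accuracy. We do not know whether the rate can be retained with smaller amplification of rounding errors, or with a Jacobi scaling that changes with the penalty parameter.

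\end{document}
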